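# Strong Convergence of Regularized Gradient-Projection Algorithms for the Constrained Pseudoconvex Minimization Problem, with Extensions to Quasiconvex Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tian and Gong proved that a regularized gradient-projection algorithm in Hilbert space converges strongly to the minimizer selected by a strongly monotone Lipschitzian operator, provided that the objective is convex with Lipschitzian gradient. We prove the same conclusion, for a variant with one projection per step and a backtracking rule, for every continuously differentiable pseudoconvex objective that attains its minimum on the constraint set. The gradient need not be Lipschitzian, uniformly continuous, or weakly continuous. For quasiconvex objectives, this variant converges strongly to a stationary point if the selecting operator is a gradient or if every local minimizer is global. It can diverge when both conditions fail. For pseudoconvex objectives with $L$-Lipschitzian gradient and a constant step below $2/L$, we find necessary and sufficient conditions on the parameters. We also extend the theorem for the original algorithm to functions with Lipschitzian gradient that are pseudoconvex on the whole space and have a global minimizer in the constraint set. An application to the split feasibility problem is included.

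## 1. Introduction

Throughout, $H$ is a real Hilbert space, $C\subset H$ is nonempty, closed, and convex, and $\operatorname{Proj}_C$ is the metric projection onto $C$. The function $f$ is Fréchet differentiable on a neighborhood of $C$, and $\nabla f$ is norm continuous on $C$. We study the problem
$$\min_{x\in C}f(x),\tag{1}$$
whose solution set $S$ is assumed to be nonempty. The optimal value is denoted by $f^*$. A point $z\in C$ is *stationary* if
$$\langle\nabla f(z),p-z\rangle\ge0\qquad\forall p\in C.\tag{2}$$

We need the following classes of operators and functions; $x$ and $p$ range over $C$.

(i) $A$ is *$\sigma$-strongly monotone*, $\sigma>0$, if $\langle Ax-Ap,x-p\rangle\ge\sigma\|x-p\|^2$.

(ii) $A$ is *$(1/L)$-inverse strongly monotone* ($(1/L)$-ism) if $L\langle Ax-Ap,x-p\rangle\ge\|Ax-Ap\|^2$.

(iii) $f$ is *pseudoconvex* if $f(p)<f(x)$ implies $\langle\nabla f(x),p-x\rangle<0$.

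(iv) $f$ is *quasiconvex* if its sublevel sets in $C$ are convex. In this case
$$f(p)\le f(x)\quad\Longrightarrow\quad\langle\nabla f(x),p-x\rangle\le0.\tag{3}$$

If $\nabla f$ is $(1/L)$-ism, then $f$ is convex and $\nabla f$ is $L$-Lipschitzian. Convex functions are pseudoconvex. Pseudoconvex functions are quasiconvex, and their stationary points are minimizers [1].

The gradient-projection algorithm may fail to converge in norm even for convex $f$ (see Xu [2]). The usual remedies are Tikhonov regularization, in which $f$ is replaced by $f_\alpha=f+\frac\alpha2\|\cdot\|^2$, and the anchoring, viscosity, and hybrid steepest descent methods [3–5]. Tian and Gong [6] combined them in the scheme
$$u_n=\operatorname{Proj}_C\big(x_n-\gamma\nabla f_{\alpha_n}(x_n)\big),\qquad x_{n+1}=\operatorname{Proj}_C\big(s_n\lambda h(x_n)+(I-s_n\mu F)u_n\big).\tag{4}$$
Here $F$ is Lipschitzian and $\eta$-strongly monotone, $h$ is a $\rho$-contraction, and $\mu,\lambda$ obey restrictions that imply $\lambda\rho<\mu\eta$. Their main result [6, Theorem 8] assumes that $\nabla f$ is $(1/L)$-ism, that $0<\gamma<2/L$, and that
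$$s_n\to0,\quad\sum s_n=\infty,\quad\alpha_n=o(s_n),\quad\sum|s_{n+1}-s_n|<\infty,\quad\sum|\alpha_{n+1}-\alpha_n|<\infty.\tag{5}$$
It states that $x_n$ converges strongly to the point $x^*\in S$ determined, with $G=\mu F-\lambda h$, by
$$\langle Gx^*,p-x^*\rangle\ge0\qquad\forall p\in S.\tag{6}$$

For convex problems, variation conditions like the last two in (5) are known to be avoidable; see Maingé [7] and, for irregular parameter sequences, Sulaver [8]. May [9] treats Tikhonov-regularized gradient projection. Solodov [10] and Latafat et al. [11] give line searches for convex problems in $\mathbb R^d$ with locally Lipschitzian gradients.

Less is known without convexity. Unregularized gradient methods for quasiconvex functions converge in $\mathbb R^d$ [12, 13], and the gradient flow converges weakly in Hilbert space [14]. Problem (1) can also be treated as a pseudomonotone or quasimonotone variational inequality [15–17]. Those results apply to general operators. However, they require Lipschitz or uniform continuity, together with sequential weak continuity or a substitute for it, in order to identify weak cluster points. Bauschke, Chen, and Wang [18] avoid this demiclosedness argument for quasi-nonexpansive mappings by projecting onto intersections of a growing number of half-spaces. Example 14 shows that demiclosedness can fail for a pseudoconvex polynomial on a bounded set.

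In this paper we consider an arbitrary strongly monotone Lipschitzian operator $G$ and the iteratively regularized scheme (cf. [9, 10])
$$x_{n+1}=\operatorname{Proj}_C\big(x_n-\gamma_n\nabla f_{\alpha_n}(x_n)-s_nGx_n\big),\qquad x_0\in C.\tag{7}$$
Our results are as follows.

1. With a backtracking rule, (7) converges strongly to $x^*$ for every pseudoconvex $f$. Nothing beyond norm continuity is required of $\nabla f$ (Theorems 9 and 11).
2. For quasiconvex $f$, the same algorithm converges strongly to a stationary point if $G$ is a gradient or if all local minimizers are global. This includes the Halpern and Tikhonov choice $Gx=x-u$. If both conditions fail, it can diverge in $\mathbb R^2$ with a constant step (Example 16).
3. For pseudoconvex $f$ with $L$-Lipschitzian gradient and $\gamma_n=\gamma<2/L$, we replace (5) by conditions that are necessary and sufficient for convergence on all such problems (Corollary 10).
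4. Under these weaker conditions, (4) itself converges to $x^*$ in the setting of [6]. It also does so when $f$ is pseudoconvex on $H$, has an $L$-Lipschitzian gradient, and has a global minimizer in $C$ (Theorem 12). For functions that are pseudoconvex only on $C$, (4) can fail (Example 15), which is why we use (7).

The proof does not use demiclosedness. Instead, we show that whenever $f(x_n)$ keeps crossing a level, a subsequence converges in norm to the point that $G$ selects from the closure of the corresponding strict sublevel set.

## 2. Preliminaries

From now on, $f$ is quasiconvex on $C$, and $G:C\to H$ is Lipschitzian and $\sigma$-strongly monotone. We say that $G$ *is a gradient* if $G=\nabla g$ on $C$ for a Fréchet differentiable function $g$, which is then strongly convex on $C$. The letter $M$ denotes positive constants that do not depend on $n$.

**Lemma 1** (see [19]). *Let $x^+=\operatorname{Proj}_C(x-v)$. Then, for every $p\in C$,*
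$$\langle x^+-x+v,\,p-x^+\rangle\ge0,\tag{8}$$
*or, equivalently,*
$$\|x^+-p\|^2\le\|x-p\|^2-\|x^+-x\|^2+2\langle v,p-x^+\rangle.\tag{9}$$

**Lemma 2** (see [5]). *For every nonempty closed convex set $K\subset C$, exactly one point $z=z(K)\in K$ satisfies $\langle Gz,p-z\rangle\ge0$ for all $p\in K$. If $G=\nabla g$, this point is the unique minimizer of $g$ on $K$.*

Strong monotonicity also gives, for $x,p,z\in C$,
$$\langle Gx,x-p\rangle\ge\sigma\|x-z\|^2+\langle Gz,x-z\rangle-\|Gx\|\,\|p-z\|.\tag{10}$$

Given positive numbers $s_n$, put $t_n=\sum_{k<n}s_k$. We call a nonnegative sequence $\{e_n\}$ *negligible* if for every $\varepsilon>0$ there is $N$ such that
$$\sum_{k=m}^{n-1}e_k\le\varepsilon(1+t_n-t_m)\qquad(n\ge m\ge N).\tag{11}$$
Conditions of this kind go back to Kushner and Clark [20]. Summable sequences and sequences that are $o(s_n)$ are negligible, and so are sums of two negligible sequences. If $s_n\to0$ and $\{e_n\}$ is negligible, then $e_n\to0$ and $\{e_{n+1}\}$ is negligible. The next lemma is a variant of Xu's lemma (see [2]).

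**Lemma 3.** *Let $s_n\to0$, $t_n\to\infty$, $\kappa>0$, and $b\ge0$, and let $\{e_n\}$ be negligible. If $a_n\ge0$ and $a_{n+1}\le(1-\kappa s_n)a_n+bs_n+e_n$ for large $n$, then $\limsup a_n\le b/\kappa$.*

*Proof.* Fix $\varepsilon>0$ and put $A=(b+2\varepsilon)/\kappa$. If $m$ is large and $a_k\ge A$ for $m\le k<n$, then (11) gives $a_n\le a_m+\varepsilon-\varepsilon(t_n-t_m)$. Hence $a_l<A$ for infinitely many $l$. For large $n$, let $l$ be the last such index before $n$. Then $a_n\le a_{l+1}+\varepsilon\le A+bs_l+e_l+\varepsilon$. Let $n\to\infty$ and then $\varepsilon\to0$. ∎

We use the following notation.

(i) For $c\ge f^*$, $K_c=\{x\in C:f(x)\le c\}$ and $z_c=z(K_c)$. Thus $z_{f^*}=x^*$.

(ii) For $c>f^*$, $K_c^-$ is the closure of $\{x\in C:f(x)<c\}$, and $z_c^-=z(K_c^-)$.

(iii) $\mathcal R=\{c>f^*: z_c^-\text{ is stationary and }f(z_c^-)=c\}$.

A point of $K_c\setminus K_c^-$ is a local minimizer of $f$ on $C$ that is not global. In particular, it is stationary.

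**Lemma 4.** *If $G=\nabla g$, then $\mathcal R$ has Lebesgue measure zero.*

*Proof.* The function $\psi(c)=\min_{K_c^-}g$ is nonincreasing, so it has a finite derivative almost everywhere. Put $q=z(C)$, take $c\in\mathcal R$ with $c\ne f(q)$, and write $z=z_c^-$. Then $z\ne q$, so $g(q)<g(z)$.

For small $t>0$ we have $f((1-t)x^*+tq)<c$. By (3),
$$(1-t)\langle\nabla f(z),x^*-z\rangle+t\langle\nabla f(z),q-z\rangle\le0.$$
The first term is nonnegative by (2), so $\langle\nabla f(z),q-z\rangle\le0$. Given $\delta>0$, it follows that $f(z+t(q-z))<c+\delta t$ for small $t>0$. By convexity of $g$,
$$\psi(c+\delta t)\le\psi(c)-t\,(g(z)-g(q)).$$
Since $\delta$ is arbitrary, $\psi$ has no finite derivative at $c$. ∎

## 3. Main Results

Let $\{x_n\}$ be generated by (7), where $s_n>0$, $\alpha_n\ge0$, and $0<\gamma_n\le\bar\gamma$. Write $\Delta_n=x_{n+1}-x_n$ and $f_n=f(x_n)$. We impose three conditions.

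**(H1)** $s_n/\gamma_n\to0$ and $\sum s_n=\infty$.

**(H2)** $\alpha_n\to0$, and $\{\gamma_n\alpha_n\}$ is negligible.

**(H3)** For some $\theta\in(0,1)$ and all $n$,
$$f_{n+1}-f_n-\langle\nabla f(x_n),\Delta_n\rangle\le\frac{\theta\|\Delta_n\|^2+s_n^2}{\gamma_n}.\tag{12}$$

If $\nabla f$ is $L$-Lipschitzian on $C$ and $\bar\gamma<2/L$, then (H3) holds with $\theta=\bar\gamma L/2$. Theorem 11 shows how to meet all three conditions in general. Put
$$\beta=\frac{1-\theta}2,\qquad\Lambda=\frac{2\bar\gamma}\beta,\qquad v_n=\alpha_nx_n+\frac{s_n}{\gamma_n}Gx_n,\qquad E_n=\frac{\gamma_n\|v_n\|^2}{4\beta}+\frac{s_n^2}{\gamma_n}.$$
We begin with a regularized version of the quasi-Fejér estimate of [12, 13].

**Lemma 5.** *Assume (H3). Then*
$$d_n:=f_n-f_{n+1}+E_n\ge\beta\|\Delta_n\|^2/\gamma_n,\tag{13}$$
*and every $p\in C$ with $f(p)\le f_n$ satisfies*
$$\|x_{n+1}-p\|^2\le\|x_n-p\|^2-2s_n\langle Gx_n,x_n-p\rangle+\gamma_n\alpha_n(\|p\|^2-\|x_n\|^2)+\Lambda(d_n+E_n).\tag{14}$$

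*Proof.* By (8) with $p=x_n$, we have $\langle\nabla f(x_n),\Delta_n\rangle\le-\|\Delta_n\|^2/\gamma_n+\|v_n\|\|\Delta_n\|$. Together with (12) and Young's inequality, this gives (13).

By (3), (12), and (13),
$$\langle\nabla f(x_n),p-x_{n+1}\rangle\le-\langle\nabla f(x_n),\Delta_n\rangle\le d_n+\theta\|\Delta_n\|^2/\gamma_n\le d_n/\beta.$$
Also $-\|\Delta_n\|^2-2\gamma_n\langle v_n,\Delta_n\rangle\le\gamma_n^2\|v_n\|^2\le\Lambda E_n$. Hence (9) yields
$$\|x_{n+1}-p\|^2\le\|x_n-p\|^2+2\gamma_n\langle v_n,p-x_n\rangle+\Lambda(d_n+E_n).$$
Now use $2\langle x_n,p-x_n\rangle\le\|p\|^2-\|x_n\|^2$. ∎

To treat (4) and (7) together, we isolate the properties that they share. Suppose that $s_n\to0$ and $t_n\to\infty$. We call a sequence $\{x_n\}\subset C$ *admissible* if $\{x_n\}$ and $\{f(x_n)\}$ are bounded and there is a negligible sequence $\{e_n\}$ for which $D_n=f(x_n)-f(x_{n+1})+e_n$ has the following properties.

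**(P1)** $D_n\ge0$.

**(P2)** If $x_{n_j}\to z$ and $D_{n_j}/s_{n_j}\to0$ along a subsequence, then $z$ is stationary.

**(P3)** The inequality
$$\|x_{n+1}-p\|^2\le\|x_n-p\|^2-2s_n\langle Gx_n,x_n-p\rangle+MD_n\tag{15}$$
holds for $p=x^*$ and all large $n$. For each $p\in C$ and $a>f(p)$, it also holds for all large $n$ such that $f(x_n)\ge a$. The constant $M$ may depend on $p$ and $a$.

**Proposition 6.** *Under (H1)–(H3), the sequence (7) is admissible. Moreover, (15) holds with $M=\Lambda+\|p\|^2$ whenever $p\in C$ and $f(p)\le f_n$.*

*Proof.* We may assume that $f^*=0$. Since $f$ need not be bounded on bounded sets, we use two energies. With $q=z(C)$, put
$$V_n=\|x_n-x^*\|^2+\Lambda f_n,\qquad W_n=\|x_n-q\|^2+4\Lambda f_n.$$
By (H1) and (H2), there are numbers $\omega_n\to0$ such that
$$E_n\le\omega_n\big(s_n(1+\|x_n\|^2)+\gamma_n\alpha_n\|x_n\|^2\big).$$
Apply (14) with $p=x^*$ and use strong monotonicity. The terms containing $E_n$ can be absorbed, and we obtain $R>0$ and $N$ such that
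$$V_{n+1}\le V_n+\sigma s_n(R-\|x_n-x^*\|^2)-s_n+\gamma_n\alpha_n\|x^*\|^2\qquad(n\ge N).\tag{16}$$

Let $c_0=f(q)+1$. By continuity, there is $r>0$ such that $f_n>c_0$ implies $\|x_n-q\|\ge r$. We also have $\langle Gx_n,x_n-q\rangle\ge\sigma\|x_n-q\|^2$ and $f_{n+1}\le f_n+E_n$. After increasing $N$, inequality (14) with $p=q$ therefore gives
$$W_{n+1}\le W_n-\sigma r^2s_n+\gamma_n\alpha_n\|q\|^2\qquad(n\ge N,\ f_n>c_0).\tag{17}$$
Increase $N$ once more, so that $4\Lambda E_n\le1+V_n$ for $n\ge N$. By (H2), we may also assume that the last two terms of (16), and those of (17), have sum at most $1$ over any interval of indices beyond $N$.

Put $U_n=\max_{N\le k\le n}V_k$. We claim that $4\Lambda f_n\le3U_n+M$ for $n\ge N$. This is clear if $f_n\le c_0$. Otherwise, let $m\ge N$ be the least index such that $f_k>c_0$ for $m\le k\le n$. By (17), $4\Lambda f_n\le W_m+1$. If $m=N$, the right-hand side is a constant. If $m>N$, then
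$$W_m\le2V_m+2\|x^*-q\|^2+4\Lambda(c_0+E_{m-1})\le3U_n+M.$$
This proves the claim.

Let $l$ be the last index in $[N,n]$ with $\|x_l-x^*\|^2\le R$, and let $l=N$ if there is none. By (16) and the claim,
$$V_n\le V_l+M\le\max\{V_N,R+\Lambda f_l\}+M\le\tfrac34U_n+M'.$$
Thus $U_n\le4M'$, and both $\{x_n\}$ and $\{f_n\}$ are bounded.

It follows that $e_n=2E_n+\gamma_n\alpha_n$ is negligible. With this choice, $D_n=d_n+E_n+\gamma_n\alpha_n$, so Lemma 5 gives (P1) and the assertion about (15).

Finally, along a subsequence as in (P2), inequality (13) gives
$$\beta\|\Delta_n/\gamma_n\|^2\le(D_n/s_n)(s_n/\gamma_n)\to0.$$
Also $v_n\to0$. Passing to the limit in $\langle\Delta_n/\gamma_n+\nabla f(x_n)+v_n,\,p-x_{n+1}\rangle\ge0$ yields (2). ∎

**Proposition 7.** *Let $\{x_n\}$ be admissible.*

*(i) If $\liminf f(x_n)<c<\limsup f(x_n)$, then $c\in\mathcal R$.*

*(ii) Suppose that $f(x_n)\to c$. Then $\{D_n\}$ is negligible, and the norm limit of $\{x_n\}$, if it exists, is stationary. If $c=f^*$ or $K_c^-=K_c$, then $x_n\to z_c$.*

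*(iii) If every stationary point belongs to $S$, then $x_n\to x^*$.*

*Proof.* Let $M_0=\sup_n\|Gx_n\|$.

(i) Put $z=z_c^-$ and fix $\delta>0$. Choose $p\in C$ with $f(p)<c$ and $\|p-z\|\le\delta$. Then choose $a<c$ larger than $f(p)$, $c-\delta$, and $\liminf f(x_n)$. There are arbitrarily large indices $m\le n$ such that
$$f(x_{m-1})<a,\qquad a\le f(x_k)<c\quad(m\le k<n),\qquad f(x_n)\ge c.$$
By (P1), $c-a\le\sum_{k=m-1}^{n-1}e_k$. Hence (11) forces $T=t_n-t_m\to\infty$ as $m\to\infty$. Moreover,
$$\sum_{k=m}^{n-1}D_k\le\sum_{k=m}^{n-1}e_k=o(T).$$
For $m\le k<n$ we have $x_k\in K_c^-$, so $\langle Gz,x_k-z\rangle\ge0$. Summing (15) and using (10), we obtain
$$\frac1T\sum_{k=m}^{n-1}s_k\Big(\sigma\|x_k-z\|^2+\frac{D_k}{s_k}\Big)\le M_0\delta+o(1).$$
Thus there are arbitrarily large $k$ with $\sigma\|x_k-z\|^2+D_k/s_k\le(M_0+1)\delta$ and $|f(x_k)-c|\le\delta$. Letting $\delta\to0$ and applying (P2), we conclude that $c\in\mathcal R$.

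(ii) Telescoping shows that $\{D_n\}$ is negligible. Hence $\liminf D_n/s_n=0$, and (P2) applies to the norm limit if there is one.

Assume that $c=f^*$ or $K_c^-=K_c$, put $z=z_c$, and fix $\delta>0$. There is $p\in C$ with $\|p-z\|\le\delta$ for which (15) holds for all large $n$: take $p=x^*$ in the first case, and a point with $f(p)<c$ in the second.

Sublevel sets are weakly closed, so all weak cluster points of $\{x_n\}$ lie in $K_c$. Therefore $\langle Gz,x_n-z\rangle\ge-\delta$ for large $n$. Since $\|x_n-z\|^2\ge\frac12\|x_n-p\|^2-\delta^2$, inequalities (10) and (15) give
$$\|x_{n+1}-p\|^2\le(1-\sigma s_n)\|x_n-p\|^2+2s_n(\sigma\delta^2+\delta+M_0\delta)+MD_n.$$
Apply Lemma 3 and let $\delta\to0$.

(iii) Here $\mathcal R=\emptyset$, so $f(x_n)$ has a limit $c$ by (i). If $c>f^*$, then $K_c^-=K_c$, and (ii) produces a stationary point with value $c$. This is impossible. Hence $c=f^*$, and (ii) gives $x_n\to x^*$. ∎

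It remains to handle levels at which $K_c^-\ne K_c$. We first prove compactness and then pass to limiting curves, in the spirit of the ODE method [20, 21].

**Proposition 8.** *Let (7) satisfy (H1)–(H3), and suppose that $f_n\to c>f^*$. Then $\{x_n\}$ is relatively compact in norm. If $G=\nabla g$, it converges to $z_c$ or to $z_c^-$.*

*Proof.* Fix a free ultrafilter on $\mathbb N$, and write $\operatorname{Lim}$ for limits along it. "Almost all $j$" refers to this ultrafilter. For a sequence of indices $\mathbf n=(n_j)$ tending to infinity, let $w(\mathbf n)\in K_c$ be the weak limit of $x_{n_j}$ along the ultrafilter. Put $\nu(\mathbf n)=\operatorname{Lim}\|x_{n_j}-w(\mathbf n)\|^2$. Then
$$\operatorname{Lim}\|x_{n_j}-p\|^2=\nu(\mathbf n)+\|w(\mathbf n)-p\|^2\qquad(p\in H).$$

*Step 1: estimates on windows.* A *window* is a pair $\mathbf m\le\mathbf n$, ordered termwise, whose *length* $\ell=\operatorname{Lim}(t_{n_j}-t_{m_j})$ is finite. Call it *high* if, for almost all $j$, $f_k\ge c$ for every $k\in[m_j,n_j)$. Since $\{D_n\}$ is negligible, Proposition 6 gives
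$$\operatorname{Lim}\Big(\|x_{n_j}-p\|^2-\|x_{m_j}-p\|^2+2\sum_{k=m_j}^{n_j-1}s_k\langle Gx_k,x_k-p\rangle\Big)\le0\tag{18}$$
when $p\in C$ and $f(p)<c$. By continuity, (18) holds for all $p\in K_c^-$. On a high window it holds for all $p\in K_c$.

Call a window *good* if it is high or if $w(\mathbf m)\in K_c^-$. An initial part of a good window is good. Every window splits into two good ones: cut $[m_j,n_j]$ at the first $k$ with $f_k<c$, or at $n_j$ if there is none.

Let $M_0$ bound $\|G\|$ on the closed convex hull of $\{x_n\}$. On a good window we may take $p=w(\mathbf m)$ in (18). Note that
$$\langle Gx_k,x_k-p\rangle\ge\sigma\|x_k-p\|^2+\langle Gp,x_k-p\rangle.$$
Choosing $r_j\in[m_j,n_j]$ to minimize the right-hand side, we get
$$\nu(\mathbf n)+\|w(\mathbf n)-w(\mathbf m)\|^2\le\nu(\mathbf m)-2\ell\big(\sigma\nu(\mathbf r)-M_0\|w(\mathbf r)-w(\mathbf m)\|\big).\tag{19}$$
In particular, there is a constant $M_1$ such that every good window satisfies
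$$\nu(\mathbf n)+\|w(\mathbf n)-w(\mathbf m)\|^2\le\nu(\mathbf m)+M_1\ell.\tag{20}$$
By splitting, $\nu(\mathbf n)\le\nu(\mathbf m)+M_1\ell$ on every window.

*Step 2: compactness.* Let $\chi=\sup_{\mathbf n}\nu(\mathbf n)$ and $0<\delta<1$. Choose $\mathbf n$ with $\nu(\mathbf n)\ge\chi-\delta^2$. Since $s_n\to0$ and $t_n\to\infty$, there is a window $(\mathbf m,\mathbf n)$ of length $\delta$. Every $\mathbf r$ between $\mathbf m$ and $\mathbf n$ satisfies $\nu(\mathbf r)\ge\chi-\delta^2-M_1\delta$.

Split the window into two good parts. If $\mathbf r$ lies in the part with left end $\mathbf m'$, then (20) gives $\|w(\mathbf r)-w(\mathbf m')\|^2\le\delta^2+2M_1\delta$. Adding (19) for the two parts, we find
$$\chi-\delta^2\le\chi-2\delta\big(\sigma\chi-O(\sqrt\delta)\big).$$
Letting $\delta\to0$ gives $\chi=0$. Thus every subsequence of $\{x_n\}$ has a norm cluster point.

*Step 3: limiting curves.* Now $\nu\equiv0$. Applying (19) to all initial parts of a good window shows that $\varrho=\sup_{\mathbf m\le\mathbf r\le\mathbf n}\|w(\mathbf r)-w(\mathbf m)\|$ satisfies $\varrho^2\le2M_0\ell\varrho$. By splitting, $\|w(\mathbf n)-w(\mathbf m)\|\le2M_0\ell$ on every window.

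For fixed $\mathbf m$, define $y(t)=w(\mathbf n)$, where $(\mathbf m,\mathbf n)$ is any window of length $t$. Comparing two right ends with their termwise minimum shows that $y:[0,\infty)\to K_c$ is well defined and $2M_0$-Lipschitzian.

Let $y_j(t)=x_k$ for $t_k\le t_{m_j}+t<t_{k+1}$. For every bounded sequence $\tau_j\ge0$, the points $y_j(\tau_j)$ converge in norm along the ultrafilter to $y(\operatorname{Lim}\tau_j)$. Hence $y_j\to y$ uniformly on bounded intervals, along the ultrafilter. Inequality (18) becomes
$$\|y(b)-p\|^2-\|y(a)-p\|^2+2\int_a^b\langle Gy(t),y(t)-p\rangle\,dt\le0\qquad(0\le a\le b).\tag{21}$$
This holds for $p\in K_c^-$. It holds for $p\in K_c$ if $y([a,b])$ misses $K_c^-$, because a window that is not high contains some $\mathbf r$ with $w(\mathbf r)\in K_c^-$.

Put $K(t)=K_c^-$ if $y(t)\in K_c^-$, and $K(t)=K_c$ otherwise. The curve $y$ is differentiable almost everywhere. At each point of differentiability, (21) gives
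$$\langle y'(t)+Gy(t),\,p-y(t)\rangle\ge0\qquad\forall p\in K(t).$$
A subset of $\mathbb R$ has only countably many points that are isolated on one side. So, for all but countably many $t$, there are points $t'\to t$ from each side with $y(t')\in K(t)$. Taking $p=y(t')$ yields $\langle y'+Gy,y'\rangle=0$ almost everywhere.

If $G=\nabla g$, this says that $(g\circ y)'=-\|y'\|^2$. Therefore $g\circ y$ is nonincreasing. If it is constant, then $y$ is constant and equals $z_c$ or $z_c^-$.

*Step 4: convergence.* Suppose that $\liminf g(x_n)<a<b<\limsup g(x_n)$. We may assume that $a\notin\{g(z_c),g(z_c^-)\}$. Choose $m_j<n_j$ tending to infinity such that
$$g(x_{m_j})<a,\qquad g(x_k)\ge a\quad(m_j<k\le n_j),\qquad g(x_{n_j})\ge b.$$
The window $(\mathbf m,\mathbf m+1)$ has length zero, so the curve associated with $\mathbf m$ satisfies $g(y(0))=a$.

If $\ell=\operatorname{Lim}(t_{n_j}-t_{m_j})$ is finite, then $g(y(\ell))\ge b$, contrary to monotonicity. If it is infinite, then $g\circ y\ge a$, so $g\circ y$ is constant, contrary to the choice of $a$.

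Hence $g(x_n)$ converges. Every $g\circ y$ is then constant, so every norm cluster point is $z_c$ or $z_c^-$. If both occur, they have the same value of $g$, and they coincide by Lemma 2. ∎

We can now prove the main theorem.

**Theorem 9.** *Let $f$ be continuously differentiable and quasiconvex on $C$, with $S\ne\emptyset$. Let $G$ be strongly monotone and Lipschitzian, and let $\{x_n\}$ be generated by (7) under (H1)–(H3).*

*(i) If every stationary point is a minimizer, in particular if $f$ is pseudoconvex, then $x_n$ converges in norm to the solution $x^*$ of (6).*

*(ii) If $G$ is a gradient, then $x_n$ converges in norm to a stationary point.*

*(iii) The conclusion of (ii) holds for arbitrary $G$ if every local minimizer of $f$ on $C$ is global and $\sum(s_n^2/\gamma_n+\gamma_n\alpha_n^2)<\infty$.*

*In (ii) and (iii), the limit $z$ satisfies $\langle Gz,p-z\rangle\ge0$ for all $p\in C$ with $f(p)<f(z)$, and $z=x^*$ whenever $z\in S$.*

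*Proof.* The sequence is admissible by Proposition 6, so (i) follows from Proposition 7(iii).

In case (ii), $\mathcal R$ contains no interval, by Lemma 4. Hence $f_n$ has a limit $c$, by Proposition 7(i). Apply Proposition 7(ii) if $c=f^*$, and Proposition 8 if $c>f^*$.

In case (iii), $\sum E_n<\infty$ and $f_{n+1}\le f_n+E_n$, so $f_n$ again has a limit $c$. Either $c=f^*$ or $K_c^-=K_c$, and Proposition 7(ii) applies.

In both cases the limit is stationary by Proposition 7(ii), and it equals $z_c$ or $z_c^-$. This gives the last assertion. ∎

We do not know whether the summability condition in (iii) can be omitted. For a constant step, the conditions in (i) cannot be weakened.

**Corollary 10.** *Fix $L>0$, $0<\gamma<2/L$, $s_n>0$, and $\alpha_n\ge0$. Algorithm (7) with $\gamma_n=\gamma$ converges in norm to $x^*$ for every solvable pseudoconvex problem with $L$-Lipschitzian gradient, every strongly monotone Lipschitzian $G$, and every $x_0$, if and only if*
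$$s_n\to0,\qquad\sum s_n=\infty,\qquad\{\alpha_n\}\text{ is negligible}.\tag{22}$$

*Proof.* Sufficiency follows from Theorem 9(i). For necessity, take $C=H=\mathbb R$.

For $f=0$ and $Gx=x-1$, we have $x_n\to1$ and $\gamma\alpha_nx_n=x_n-x_{n+1}+s_n(1-x_n)$. Summation gives (11) for $\{\alpha_n\}$. In particular, $\alpha_n=o(1+s_n)$.

For $f(x)=Lx^2/2$ and the same $G$, we have $x_n\to0$. Hence $s_n(1-x_n)-\gamma\alpha_nx_n\to0$, which forces $s_n\to0$.

Finally, if $\sum s_n<\infty$, then $\sum\alpha_n<\infty$ by (11). Take $f=0$, $x_0=1$, and $Gx=\sigma x$, with $\sigma>0$ chosen so that no factor $1-\gamma\alpha_k-\sigma s_k$ vanishes. Then $x_n$ tends to the nonzero product of these factors, whereas $x^*=0$. ∎

Next we choose the parameters without any information about $\nabla f$. The term $s_n^2$ in (12) plays the role of the tolerance in Nesterov's universal method [22].

**Theorem 11.** *Let $f$ and $G$ be as in Theorem 9, and fix $\bar\gamma>0$ and $\theta\in(0,1)$. At step $n$, put*
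$$\varepsilon_n=\Big(1+\sum_{k<n}\gamma_k\Big)^{-1},\qquad\alpha_n=\varepsilon_n^2.$$
*Let $\gamma_n$ be the largest of $\bar\gamma,\bar\gamma/2,\bar\gamma/4,\dots$ for which the point (7), with $s_n=\gamma_n\varepsilon_n$, satisfies (12). Then the algorithm is well defined. It converges in norm to $x^*$ if $f$ is pseudoconvex. It converges in norm to a stationary point if $G$ is a gradient or if every local minimizer of $f$ on $C$ is global.*

*Proof.* For every trial step, the right-hand side of (12) is at least $2\sqrt\theta\,\varepsilon_n\|\Delta_n\|$. The left-hand side is $o(\|\Delta_n\|)$ as the trial step tends to zero. So the search terminates, and (H3) holds.

Suppose that $\sum\gamma_n<\infty$, and normalize $f^*=0$. Define $V_n$ as in Proposition 6. Since $\varepsilon_n,\alpha_n\le1$, we have $E_n\le M\gamma_n(1+V_n)$, and (14) gives $V_{n+1}\le V_n+M\gamma_n(1+V_n)$. Thus $\{V_n\}$ is bounded and $\sum E_n<\infty$. By (13) and the Cauchy–Schwarz inequality,
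$$\sum\|\Delta_n\|\le\Big(\sum\gamma_n\Big)^{1/2}\Big(\sum\|\Delta_n\|^2/\gamma_n\Big)^{1/2}<\infty.$$
So $x_n\to z$ for some $z\in C$.

For large $n$, the trial step $2\gamma_n$ was rejected. The corresponding trial points $x_n'$ also tend to $z$. By continuity of $\nabla f$ at $z$,
$$f(x_n')-f(x_n)-\langle\nabla f(x_n),x_n'-x_n\rangle=o(\|x_n'-x_n\|).$$
Since $\inf\varepsilon_n>0$, these trials eventually satisfy (12), a contradiction.

Hence $\sum\gamma_n=\infty$. It follows that $\varepsilon_n\to0$ and $\sum s_n\ge\int_0^\infty(1+t)^{-1}dt=\infty$. Moreover, $\gamma_n\varepsilon_n^2\le(1+\bar\gamma)(\varepsilon_n-\varepsilon_{n+1})$ is summable. This verifies (H1), (H2), and the summability condition in Theorem 9(iii). ∎

We now return to algorithm (4). Case (a) of the next theorem contains [6, Theorem 8] and is close to the convex results cited in the Introduction. Case (b) requires no convexity.

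**Theorem 12.** *Let $F:C\to H$ be Lipschitzian and $\eta$-strongly monotone, and let $h:C\to H$ be $\rho$-Lipschitzian. Let $\mu>0$ and $\lambda\ge0$ satisfy $\lambda\rho<\mu\eta$, and put $G=\mu F-\lambda h$. Assume that $S\neq\emptyset$, $0<\gamma<2/L$, and (22) holds. Suppose that either*

*(a) $\nabla f$ is $(1/L)$-ism on $C$, or*

*(b) $f$ is pseudoconvex on $H$, $\nabla f$ is $L$-Lipschitzian on $H$, and $\min_Cf=\inf_Hf$.*

*Then the sequence generated by (4) converges in norm to $x^*$.*

*Proof.* Here $\sigma=\mu\eta-\lambda\rho$. In case (b), $\nabla f(x^*)=0$, and two applications of the descent lemma give
$$f\big(x^*+\nabla f(x)/L\big)\le f^*+\|\nabla f(x)\|^2/(2L)\le f(x).$$
Using (3) on $H$ in case (b), we therefore have in both cases
$$L\langle\nabla f(x)-\nabla f(x^*),x-x^*\rangle\ge\|\nabla f(x)-\nabla f(x^*)\|^2\qquad(x\in C).\tag{23}$$

For large $n$ we have $\gamma L\le2(1-\gamma\alpha_n)$. By (23), the vector $(1-\gamma\alpha_n)(x_n-x^*)-\gamma(\nabla f(x_n)-\nabla f(x^*))$ then has norm at most $\|x_n-x^*\|$. Since $x^*=\operatorname{Proj}_C(x^*-\gamma\nabla f(x^*))$, we get $\|u_n-x^*\|\le\|x_n-x^*\|+\gamma\alpha_n\|x^*\|$. The mapping $I-s_n\mu F$ has Lipschitz constant at most $1-\mu\eta s_n+O(s_n^2)$. Thus, for large $n$,
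$$\|x_{n+1}-x^*\|\le(1-\sigma s_n/2)\|x_n-x^*\|+s_n\|Gx^*\|+\gamma\alpha_n\|x^*\|.$$
By Lemma 3, $\{x_n\}$ is bounded. Hence so are $\{u_n\}$ and $\{f(u_n)\}$, and $\|x_{n+1}-u_n\|=O(s_n)$. By Proposition 7(iii), it suffices to show that $\{u_n\}$ is admissible.

We can write $u_{n+1}=\operatorname{Proj}_C(u_n-\gamma(\nabla f(u_n)+\tilde v_n))$ with $\|\tilde v_n\|=O(s_n+\alpha_{n+1})$. The calculation leading to (13), with $\theta=\gamma L/2$, gives
$$f(u_n)-f(u_{n+1})\ge\beta\|u_{n+1}-u_n\|^2/\gamma-O(s_n^2+\alpha_{n+1}^2).$$
Summation shows that $\sum_{k=m}^{n-1}\|x_k-u_k\|^2=O(1+t_n-t_m)$. By the Cauchy–Schwarz inequality, $\{s_n\|x_n-u_n\|\}$ is negligible.

Take $e_n=M'(s_n^2+\alpha_{n+1}+s_n\|x_n-u_n\|)$ with $M'$ large. Then $D_n=f(u_n)-f(u_{n+1})+e_n$ satisfies
$$\|u_{n+1}-u_n\|^2+\|u_{n+1}-x_{n+1}\|^2+e_n\le MD_n.\tag{24}$$
This gives (P1). It also gives (P2), since a limit $z$ as in (P2) satisfies $z=\operatorname{Proj}_C(z-\gamma\nabla f(z))$.

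For (P3), note that $x_{n+1}=\operatorname{Proj}_C\big(u_n-s_nGu_n+s_n\lambda(h(x_n)-h(u_n))\big)$. Nonexpansiveness of this projection, (9) for the projection defining $u_{n+1}$, and (24) yield
$$\|u_{n+1}-p\|^2\le\|u_n-p\|^2-2s_n\langle Gu_n,u_n-p\rangle+2\gamma Q_n+MD_n,$$
where $Q_n=\langle\nabla f(x_{n+1}),p-u_{n+1}\rangle$. It remains to prove that $Q_n\le MD_n$ for the points $p$ and indices $n$ in (P3). Write $\zeta_n=\|\nabla f(x_{n+1})\|$ and $\delta_n=\|x_{n+1}-u_{n+1}\|$.

In case (a), convexity, the descent lemma, and $f(p)\le f(u_n)$ give $Q_n\le f(u_n)-f(u_{n+1})+L\delta_n^2/2$.

In case (b) with $p=x^*$, (23) gives $Q_n\le-\zeta_n^2/L+\zeta_n\delta_n\le L\delta_n^2/4$.

In case (b) with $f(p)<a\le f(u_n)$, recall that $f(x_{n+1})-f(u_n)\to0$. So there is $r>0$ such that, for all large $n$ of this kind, $f\le f(x_{n+1})$ on the ball of radius $r$ about $p$. By (3) on $H$, $Q_n\le\zeta_n(\delta_n-r)\le\zeta_n\delta_n^2/(4r)$.

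In each case, (24) gives $Q_n\le MD_n$. ∎

## 4. An Application

Let $B:H\to H_2$ be a bounded linear operator into a Hilbert space, and let $Q\subset H_2$ be nonempty, closed, and convex. The split feasibility problem of Censor and Elfving [23] asks for $x\in C$ with $Bx\in Q$. When no such point exists, one may minimize the residual relative to a scale $\ell(x)$:
$$f(x)=\frac{\|Bx-\operatorname{Proj}_QBx\|^r}{\ell(x)},\qquad r>1.\tag{25}$$
Here $\ell$ is continuously differentiable, and it is positive and concave on $C$. The choice $r=2$, $\ell\equiv2$ gives the proximity function of [6]. In general, (25) need not be convex, and for $r<2$ its gradient need not be locally Lipschitzian.

**Theorem 13.** *Suppose that (25) attains its minimum on $C$, and let $G$ be strongly monotone and Lipschitzian. Then the algorithm of Theorem 11 converges in norm to the minimizer that satisfies (6). If the split feasibility problem is consistent, the minimum is attained and the limit solves that problem.*

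*Proof.* The numerator $N$ of (25) is convex and continuously differentiable. Let $f(p)<f(x)=c$. Then $c>0$, so $N-c\ell$ is convex on $C$. It vanishes at $x$ and is negative at $p$. Hence
$$\ell(x)\langle\nabla f(x),p-x\rangle=\langle\nabla(N-c\ell)(x),p-x\rangle<0.$$
Thus $f$ is pseudoconvex, and Theorem 11 applies. In the consistent case, $f^*=0$ and $S=C\cap B^{-1}(Q)$. ∎

## 5. Examples

*Example 14 (demiclosedness can fail).* Let $H=\mathbb R\times\ell^2$, and let $U$ be the closed unit ball of $\ell^2$. For a constant $A>0$, put
$$w(\xi)=1-\|\xi\|^2+\sum_{i\ge1}\xi_i^2/i,\qquad y=t+A\|\xi\|^2,\qquad f(t,\xi)=y^3+w(\xi)^4y.$$
Note that $w>0$ on $U$. For $w>0$, let $Y(c,w)$ be the real root of $Y^3+w^4Y=c$. Then $Y_w=-4w^3Y/(3Y^2+w^4)$, so $|Y_w|\le2w$. The derivative $Y_{ww}$ is a continuous function of $(Y,w)\ne(0,0)$ that is invariant under $(Y,w)\mapsto(r^2Y,rw)$. It is therefore bounded.

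Consequently, for large $A$, the function $A\|\xi\|^2-Y(c,w(\xi))$ is convex on $U$ for every $c$. Since $f\le c$ is equivalent to $y\le Y(c,w(\xi))$, the function $f$ is quasiconvex on $\mathbb R\times U$. Also $\partial_tf>0$ there. Applying (3) to $p+(\delta,0)$ with small $\delta>0$ shows that $f$ is pseudoconvex.

On $C=[-A-1,0]\times U$, the polynomial $f$ has a Lipschitzian gradient, and it attains its minimum by weak lower semicontinuity. So Corollary 10 applies. Let $\mathbf e_n$ be the unit vectors of $\ell^2$. Then
$$\nabla f(-A,\mathbf e_n)=n^{-4}(1,2A\mathbf e_n)\to0,$$
while $(-A,\mathbf e_n)$ converges weakly to the nonstationary point $(-A,0)$. Thus $I-\operatorname{Proj}_C(I-\gamma\nabla f)$ is not demiclosed at zero, and $\|\nabla f\|$ is not sequentially weakly lower semicontinuous.

*Example 15 (the inner projection in (4) can cause a bias).* Let $C=[1,3]\times[0,1]$ and $f(a,b)=b/a$. This function is pseudoconvex on $C$ and has a Lipschitzian gradient there. Take $F=I$, $\mu=\lambda=1$, and $h\equiv(2,1)$, so that $x^*=(2,0)$.

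Let $\gamma>0$, assume (22), and suppose that the iterates $x_n=(a_n,b_n)$ of (4) tend to $x^*$. For large $n$,
$$u_n=\big(a_n+\gamma b_n/a_n^2-\gamma\alpha_na_n,\ 0\big),\qquad b_{n+1}=s_n.$$
Hence $a_{n+1}-a_n=\gamma s_{n-1}/a_n^2-\gamma\alpha_na_n+o(s_n)$. Summation gives $a_n=(\gamma/4+o(1))t_n\to\infty$, a contradiction. So (4) does not converge to $x^*$ from any starting point, whereas (7) does for $\gamma<2/L$.

*Example 16 (quasiconvexity alone is not enough).* Identify $\mathbb R^2$ with $\mathbb C$, and let $C=[-7,7]^2$ and $Gx=(1-20i)x$. Let $f(x)=\varphi(\operatorname{Re}x)$, where $\varphi$ is smooth, $|\varphi''|\le1$, $-1/20\le\varphi'<0$ on $(1,3)$, and $\varphi'=0$ elsewhere. Then $f$ is quasiconvex.

Take $\gamma_n=1$, $\alpha_n=0$, and $s_n=1/(n+N)$, with $N$ so large that $s_n\max_C|G|\le|\varphi'(2)|$. Conditions (H1)–(H3) and the summability condition of Theorem 9(iii) hold. Every step has length at most $1/10$. An orbit that reaches $\{\operatorname{Re}x\ge2\}$ stays there. An orbit that enters the open unit disk tends to $0$, because $|1-s_n(1-20i)|^2\le1-s_n$.

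We claim that an orbit tending to $0$ stays in $\{|x|<6\}$. Otherwise, part of its polygonal path leads from $|x|\ge6$ to $|x|\le3$ inside the set $\{2.8\le|y|\le6.2,\ \operatorname{Re}y<2\}$, where the projection is inactive. On this set, define $\Psi(y)=\arg y+10\log|y|$ with $\arg y\in(0,2\pi)$. Along the step from $x_k$, the derivative of $\Psi$ at $y$ is
$$|\varphi'(\operatorname{Re}x_k)|\,\frac{10\operatorname{Re}y-\operatorname{Im}y}{|y|^2}+s_k\operatorname{Re}\Big((10+201i)\frac{x_k}y\Big).$$
The first term is nonnegative, because $\varphi'(\operatorname{Re}x_k)\ne0$ implies $\operatorname{Re}y\ge0.9$. The second is positive, because $|x_k/y-1|\le1/28$. Yet the total change of $\Psi$ is at most $2\pi-10\log2<0$. This proves the claim.

The set of starting points whose orbits tend to $0$ is open. It contains $0$ but not $2$. Let $x_0$ be the least point of $[0,2]$ outside this set. By continuous dependence on the starting point, its orbit satisfies $1\le|x_n|\le6$ for all $n$.

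Suppose that $x_n\to z$. Since $\sum s_n=\infty$, the imaginary part of (7) forces $\operatorname{Im}Gz=0$, that is, $\operatorname{Im}z=20\operatorname{Re}z$. Then $|\operatorname{Re}z|\le0.3$, so $\nabla f$ vanishes near $z$. Hence $Gz=0$ and $z=0$, a contradiction. The sequence therefore diverges.
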